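# Limits of normalization for matching heterogeneous network pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained by transforming two correlated networks separately before matching them in Frobenius norm. Lyzinski and Sussman showed that oracle centering matches a dense pair exactly when the edge correlations at each vertex sum to $\omega(\sqrt{n\log n})$. We prove a converse for every label-equivariant transformation, with no bound on its running time or precision. It assumes dense blockmodel marginals with blocks of linear size, and allows any nonnegative correlations bounded away from their feasible maximum.

If the correlations at each vertex sum to $o(\sqrt n)$, every such transformation fails to give exact matching with high probability. With one block and individual correlations $o(1/\log n)$, failure persists up to $(2-\epsilon)\sqrt{n\log n}$. The constant 2 is sharp when the correlation matrix also has equal row sums and a negligible second eigenvalue. The obstruction is not information-theoretic, since some pairs with sums $O(\log n)$ are exactly matchable by another dissimilarity. In contrast, at edge density $1/2$ and constant correlation, a transformation with two channels can align a core of logarithmic size among junk vertices.

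## 1 Introduction and Background

Graph matching is the task of pairing the vertices of two networks so that their edges agree as far as possible. For adjacency matrices $A$ and $B$, the standard formulation minimizes $\|A-PBP^T\|_F$ over permutation matrices $P$. A pair with a latent vertex correspondence is *matchable* if that correspondence is the unique minimizer.

Matchability is well understood for correlated Erdős–Rényi graphs [2, 3]. In the dense and Gaussian models with a common edge correlation $\varrho$, the threshold is $n\varrho^2=4\log n$. The Frobenius objective succeeds above it, and no method succeeds below it [3, 4]. Inhomogeneous edge probabilities are treated in [5, 6, 7, 8]. The converses that we know of in this literature are either information-theoretic or concern a particular method, such as a convex relaxation [9].

Lyzinski and Sussman [1] allow the edge probabilities of both graphs, and the edge correlations, to vary from one vertex pair to another. They consider dissimilarities $\|f(A)-f(PBP^T)\|_F$ and prove that centering restores matchability under a growth condition on the covariances. They leave a converse to that condition open, and they suggest studying normalizations other than centering. An information-theoretic argument cannot supply the converse, because pairs far below their condition can be matchable (Example 5).

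We prove a converse for all normalizations at once, for dense pairs with block marginals and nondegenerate edge laws (Definition 2). Let $D$ be the largest row sum of the correlation matrix.

- No normalization gives exact matching if $D=o(\sqrt n)$. If the individual correlations are $o(1/\log n)$, this extends to a constant multiple of $\sqrt{n\log n}$ (Theorem 7 and Corollary 8).
- If $D$ is polynomially smaller than $\sqrt n$ and some row has Euclidean norm at least 1, then some optimal permutation mismatches polynomially many vertices (Theorem 10).
- With one block, correlations $o(1/\log n)$, equal row sums and second eigenvalue $o(D)$, the best threshold over all normalizations is exactly $D=2\sqrt{n\log n}$. Centering attains it (Theorems 7 and 11).

We also show that normalization is much more powerful when only a core has to be matched (Theorem 12).

The converse uses VC dimension. Bounding the power of inner-product representations in this way goes back to Paturi and Simon [10]; see also [11]. Our main tool, Lemma 14, bounds how well a test of small VC dimension can detect a random change in correlations. It is close in spirit to the communication lower bounds for estimating a correlation in [12].

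### 1.1 Notation

Let $V=[n]$, and let $J_n$ be the hollow all-ones matrix. For a permutation $\pi$, write $X^\pi(u,v)=X(\pi u,\pi v)$, so that $(X^\pi)^\tau=X^{\pi\tau}$. Let $|\pi|$ be the number of vertices that $\pi$ moves. At most $n^j$ permutations have $|\pi|\le j$. We write $X_e=X(u,v)$ for a pair $e=\{u,v\}$, and $A[U]$ for an induced subgraph. "With high probability" means with probability $1-o(1)$.

### 1.2 Correlated heterogeneous graphs with block marginals

**Definition 1** ([1]). Let $Q_1,Q_2,R$ be symmetric, with $R$ hollow and nonnegative. We write $(A,B)\sim\mathrm{CorrER}(Q_1,Q_2,R)$ if the variables $(A_e,B_e)$, $e\in\binom V2$, are independent, with Bernoulli marginals of means $(Q_1)_e,(Q_2)_e$ and correlation $R_e$.

Let $a_e,b_e$ be $A_e,B_e$ standardized to mean 0 and variance 1. The law of $(A_e,B_e)$ has density $1+R_ea_eb_e$ with respect to the product of its marginals.

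**Definition 2.** Fix $\gamma\in(0,1/4]$. Such a pair is a *$\gamma$-block pair* if:

1. $V$ is partitioned into blocks $V_1,V_2,\dots$ of size at least $\gamma n$, and the off-diagonal entries of $Q_1,Q_2$ depend only on the blocks of their endpoints;
2. each $(A_e,B_e)$ takes each of its four values with probability at least $\gamma$.

No block structure is imposed on $R$. Put $r_{ut}=\sum_{v\in V_t}R(u,v)$ and
$$D=\max_u\sum_vR(u,v),\qquad s=\max_u\sum_vR(u,v)^2,\qquad \mathcal I=\max_u\sum_t\frac{r_{ut}^2}{|V_t|}.$$
Then $D^2/n\le\mathcal I\le s\le D$ and $\mathcal I\le D^2/(\gamma n)$. With one block, $\mathcal I=D^2/n$.

## 2 Matchability after normalization

Let $\mathcal G$ be the group of permutations that preserve every block.

**Definition 3.** A *normalization with $K$ channels* is a pair of maps $f,g$ from graphs on $V$ to $n\times n$ arrays with entries in $\mathbb R^K$, such that $f(X^\tau)=f(X)^\tau$ and $g(X^\tau)=g(X)^\tau$ for all graphs $X$ and all $\tau\in\mathcal G$.

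The maps may depend on $n,Q_1,Q_2$ and $R$. They need not be local, bounded or efficiently computable. Examples include oracle centering, centering by universal singular value thresholding, normalized Laplacians, and edge features produced by any equivariant neural network. Some equivariance is necessary, since otherwise the maps could write the true labels on the diagonal.

**Definition 4.** The pair is *$k_0$-matchable by $(f,g)$* if every minimizer of $\|f(A)-g(B)^\pi\|_F$ over all permutations has $|\pi|\le k_0$. It is *matchable by $(f,g)$* if this holds with $k_0=0$.

The following example shows what a normalization would have to compete with.

**Example 5.** Let $L$ divide $n$, and let $\mathcal P_0$ partition $V$ into cells of size $L$. Take $Q_1=Q_2=\frac12J_n$, with correlation $\varrho\le1/2$ inside cells and 0 between them. This is a $\frac18$-block pair with one block, $D=\varrho(L-1)$ and $s=\varrho^2(L-1)$. Define the dissimilarity
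$$\delta_L(A,B)=\min_{\mathcal P}\sum_{e\in E(\mathcal P)}(A_e-B_e)^2.$$
Here $\mathcal P$ ranges over all partitions into cells of size $L$, and $E(\mathcal P)$ is the set of pairs inside cells. It uses no knowledge of $\mathcal P_0$.

**Proposition 6.** *There is an absolute constant $C$ such that, in Example 5 with $\varrho^2L\ge C\log n$, the identity is with high probability the unique minimizer of $\delta_L(A,B^\pi)$.*

### 2.1 A converse for every normalization

**Theorem 7.** *Fix $\gamma$ and $\epsilon\in(0,4)$, and let $(A,B)$ be a $\gamma$-block pair. If*
$$KDs=o(n)\qquad\text{and}\qquad \mathcal I\le(4-\epsilon)\log n,$$
*then, with the supremum taken over all normalizations with $K$ channels,*
$$\sup_{(f,g)}\mathbb P\big((A,B)\text{ is matchable by }(f,g)\big)\to0.$$

The proof is in Appendix A.2. Since $s\le D\max_eR_e$, we obtain the following.

**Corollary 8.** *For a $\gamma$-block pair and fixed $K$, the conclusion of Theorem 7 holds in each of these cases:*

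1. *$D=o(\sqrt n)$;*
2. *$\max_eR_e=o(1/\log n)$ and $D\le\sqrt{\gamma n\log n}$;*
3. *there is one block, $\max_eR_e=o(1/\log n)$ and $D\le(2-\epsilon)\sqrt{n\log n}$.*

In Example 5 with $\varrho=1/2$, the pair is therefore matchable by $\delta_L$, but by no normalization with a fixed number of channels, throughout the range $4C\log n\le L=o(\sqrt n)$. When $L=\Theta(\log n)$, even $o(n/\log^2n)$ channels do not help.

**Remark 9.** The condition in [1, Section 2.1] is $\mathcal X_\pi/|\pi|=\omega(\sqrt{n\log n})$ for all $\pi\ne\mathrm{id}$, where $\mathcal X_\pi$ is the total covariance of the pairs moved by $\pi$. For a $\gamma$-block pair whose smallest row sum is $D'$,
$$\gamma(D'-1)/2\le \mathcal X_\pi/|\pi|\le D/4.$$
So when the row sums are comparable, their condition reads $D=\omega(\sqrt{n\log n})$. For every such $R$, no normalization with fixed $K$ improves this rate by more than a factor of order $\sqrt{\log n}$. If the entries of $R$ are $o(1/\log n)$, none improves its order at all.

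The idea of the proof is as follows. Whether a swap of $u$ and $v$ improves the objective depends on $A$ through only $O(Kn)$ real numbers. We show that such a test cannot use the rest of the graph to learn *which* pairs at $u$ and $v$ are correlated. It does essentially no better than if those correlations were spread evenly over each block.

### 2.2 Normalizing to almost recover the matching

Further below the threshold, allowing a few errors does not help.

**Theorem 10.** *Let $(A,B)$ be a $\gamma$-block pair with $s\ge1$. Suppose that $\Lambda=n/(KDs)\to\infty$ and $D\le\frac{\gamma}{14}\sqrt{n\log\Lambda}$. Put $k_0=\lfloor\Lambda^{1/4}/\log n\rfloor$. Then, uniformly over normalizations with $K$ channels,*
$$\mathbb P\big((A,B)\text{ is }k_0\text{-matchable by }(f,g)\big)=O(\Lambda^{-1/10}).$$

The proof is in Appendix A.3. In Example 5 with $\varrho=1/2$, $L=\Theta(\log n)$ and fixed $K$, it gives an optimizer with at least $n^{1/4-o(1)}$ mismatches, with high probability.

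### 2.3 When is centering optimal?

When $Q_1$ and $Q_2$ are constant, centering does not change the minimizers. The next theorem thus applies to both centered and uncentered matching.

**Theorem 11.** *Fix $p,q\in(0,1)$ and $\epsilon>0$. Let $(A,B)\sim\mathrm{CorrER}(pJ_n,qJ_n,R)$, where every row of $R$ sums to $D$. With high probability the identity uniquely minimizes $\|A-B^\pi\|_F$ if either*

1. *$D\ge(4+\epsilon)\sqrt{n\log n}$; or*
2. *$D\ge(2+\epsilon)\sqrt{n\log n}$ and the second largest eigenvalue of $R$ is at most $o(D)$.*

The proof is in Appendix A.4. Suppose in addition that the entries of $R$ are $o(1/\log n)$. By Corollary 8, no normalization with fixed $K$ lowers the threshold of centering by more than a factor of 2. Under the eigenvalue condition, none lowers even the leading constant.

### 2.4 Core matchability

Following [1], let $\mathcal C=[n_c]$ be a core, and let all pairs meeting the remaining junk vertices be uncorrelated. The pair is *core matchable by $(f,g)$* if every minimizer fixes $\mathcal C$ pointwise. For centering, [1] proves core matchability under conditions that include $n_c\ge n/2$, and conjectures a threshold near $n^{3/4}$. General normalizations go much further.

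**Theorem 12.** *There is an absolute constant $C$ such that the following holds. Let $Q_1=Q_2=\frac12J_n$ and $R=\varrho J_{n_c}\oplus0$, with $n_c\le n/4$ and $\varrho^2n_c\ge C\log n$. Then there is a normalization with two channels, equivariant under all permutations, by which $(A,B)$ is core matchable with high probability.*

The proof is in Appendix A.6. The order $\log n/\varrho^2$ is that of the information-theoretic threshold of Huang, Song and Yang [13] for recovering the core together with its correspondence. In particular, Theorem 7 does not extend to core matchability.

## 3 Discussion

For block pairs in which every vertex must be matched, the correlation that centering requires is close to what any separate preprocessing of the two graphs requires. To exploit an unknown pattern of correlation, as $\delta_L$ does, one must leave the class of objectives in Definition 4.

Several questions remain open. When the entries of $R$ are of constant order, our bounds leave a gap between $\sqrt n$ and $\sqrt{n\log n}$. Without the eigenvalue condition, we place the constant in Section 2.3 only between 2 and 4. Theorem 10 does not exclude matching all but $o(n)$ vertices, and sparse graphs are not covered. Our positive results concern exact optimizers and make no claim about efficient computation.

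## Appendix A. Proofs

We use three standard facts. For the first two, see [14, Section 8.3]. The third is from [15].

**(F1)** If $M\ge N$, then $M$ linear forms on $\mathbb R^N$ have at most $(eM/N)^N$ patterns of strict positivity.

**(F2)** Let a class of $\{0,1\}$-valued functions have VC dimension at most $d$, where $d\ge1$. For any points $x_i$ and independent uniform signs $\xi_i$, we have $\mathbb E\sup_h|\sum_{i\le m}\xi_ih(x_i)|\le C\sqrt{dm}$, with $C$ absolute.

**(F3)** A function $\phi$ of independent variables with bounded differences $c_i$ satisfies $\log\mathbb Ee^\phi\le\mathbb E\phi+\frac18\sum c_i^2$.

Suppose that $Z$ is a sum of $N$ terms bounded by 4 in absolute value, each term depends on at most two of the variables, and each variable occurs in at most four terms. Then (F3) gives
$$\mathbb P(Z\le\mathbb EZ-x)\le e^{-x^2/(1024N)}.\tag{1}$$

Implied constants in A.1–A.3 may depend on $\gamma$.

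### A.1 Tests of small dimension

Fix a finite index set and Bernoulli means $p_e,q_e$. For a covariance vector $c$, let $\mathbb P_c$ be the corresponding product law of the pairs $(A_e,B_e)$. Call $c$ *admissible* if all four probabilities are at least $\gamma$ at every index. Put $\eta=\gamma^3/8$.

The first lemma says that the covariances of $A$ with many fixed partners can be adjusted simultaneously by changing $A$ alone.

**Lemma 13.** *Let $c_1,\dots,c_m$ be admissible. There is a joint law of $B_1,\dots,B_m$ with the following property. Whenever $\sum_i\theta_i(e)^2\le\eta^2$ for all $e$, there is a random $A_\theta$, defined jointly with the $B_i$, such that $(A_\theta,B_i)\sim\mathbb P_{c_i+\theta_i}$ for every $i$.*

*Proof.* We treat the indices independently, so consider one index. Draw $A_0\sim\mathrm{Bern}(p)$. Draw the $B_i$ conditionally independently given $A_0$, with mean $q$ and $\mathrm{Cov}(A_0,B_i)=c_i/(1-\gamma)$. This covariance differs from $c_i$ by at most $\gamma/3$. It is therefore feasible, and $\mathbb P(B_i=1\mid A_0)\in[\gamma/2,1-\gamma/2]$.

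Let $B'$ be a conditionally independent copy of $B$. Given $A_0$, the differences $B_i-B_i'$ are independent, symmetric, and nonzero with probability at least $\gamma/2$. Apply Jensen's inequality to their absolute values, and then Khintchine's inequality $\mathbb E|\sum x_i\xi_i|\ge\|x\|_2/\sqrt3$. For $x_0\in\mathbb R$ and $x\in\mathbb R^m$, this gives
$$\mathbb E\Big|x_0+\sum_ix_iB_i\Big|\ge\frac12\mathbb E\Big|\sum_ix_i(B_i-B_i')\Big|\ge\frac\gamma8\|x\|_2 .$$

Hence the functional $x_0+\sum x_iB_i\mapsto\sum x_i\theta_i/\gamma$ is well defined on a subspace of $L^1$, with norm at most $8\eta/\gamma^2=\gamma$. By the Hahn–Banach theorem there is $\phi=\phi(B)$ with $|\phi|\le\gamma$, $\mathbb E\phi=0$ and $\mathbb E\phi B_i=\theta_i/\gamma$.

Given $(A_0,B)$, let $A_\theta$ be Bernoulli with mean $(1-\gamma)A_0+\gamma(p+\phi)$. This lies in $[0,1]$ because $p\in[2\gamma,1-2\gamma]$. Then $\mathbb EA_\theta=p$ and $\mathrm{Cov}(A_\theta,B_i)=c_i+\theta_i$. ∎

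**Lemma 14.** *Let $\omega$ be random with finite range, and let $c^0(\omega),c^1(\omega)$ be admissible. Put $\Delta=c^1-c^0$ and $\zeta^2=\max_e\mathbb E\Delta(e)^2$. Let $h(A,B,\omega)\in\{0,1\}$, and suppose that the class $\{h(A,\cdot,\cdot)\}_A$ has VC dimension at most $d$, where $d\ge1$. Then*
$$\big|\mathbb E_\omega\mathbb E_{c^1(\omega)}h-\mathbb E_\omega\mathbb E_{c^0(\omega)}h\big|=O(\zeta\sqrt d).$$

*Proof.* Assume $\zeta>0$. Take a large integer $\ell$ and put $m=\lfloor\eta^2\ell^2/(2\zeta^2)\rfloor$. For $0\le j\le\ell$, let $\psi_j(\omega)$ be the mean of $h(\cdot,\cdot,\omega)$ under the admissible vector $c^0+j\Delta/\ell$.

Draw independent copies $\omega_1,\dots,\omega_m$, and write $\Delta_i=\Delta(\omega_i)$. Let $G$ be the event that $\sum_i\Delta_i(e)^2\le2m\zeta^2$ for all $e$. By Hoeffding's inequality, $\ell\,\mathbb P(G^c)\to0$ as $\ell\to\infty$ with everything else fixed.

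Fix $j<\ell$ and an outcome in $G$. Apply Lemma 13 with $c_i=c^0(\omega_i)+j\Delta_i/\ell$ and $\theta_i=\sigma_i\Delta_i/\ell$, where $\sigma\in\{0,1\}^m$ is uniform and independent of the $B_i$. Conditioning on $\sigma$ gives
$$\mathbb E\big[(2\sigma_i-1)h(A_\theta,B_i,\omega_i)\big]=\tfrac12\big(\psi_{j+1}(\omega_i)-\psi_j(\omega_i)\big).$$

The points $(B_i,\omega_i)$ do not depend on $\sigma$. So by (F2), the average of the left side over $i$ is $O(\sqrt{d/m})$ in absolute value. Averaging over the $\omega_i$ yields
$$|\mathbb E\psi_{j+1}-\mathbb E\psi_j|\le O(\sqrt{d/m})+\mathbb P(G^c).$$
Sum over $j$ and let $\ell\to\infty$. ∎

We now return to a $\gamma$-block pair. Fix $U\subset V_1$ with $|U|\le\gamma n/2$, and put $W=V\setminus U$. Let $\mathcal G_U\subset\mathcal G$ be the subgroup that fixes $U$ pointwise. For $w\in W$, define the *column* $Z_w=(A(u,w),B(u,w))_{u\in U}$. Let $\nu_w$ be its law when $R=0$, which depends only on the block of $w$.

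The *dimension* of an event $\mathcal E$ is the VC dimension of the family of sets $\{B:(A,B)\in\mathcal E\}$, indexed by $A$. We call $\mathcal E$ *invariant* if it is preserved by $(A,B)\mapsto(A^\tau,B^\tau)$ for all $\tau\in\mathcal G_U$.

**Lemma 15.** *Let $\widetilde{\mathbb P}$ be a law under which $(A[U],B[U])$, $(A[W],B[W])$ and the columns are mutually independent, and $(A[W],B[W])$ has its law in the model. Suppose that $Z_w$ has law $\mu_w\ge(1-\epsilon_w)\nu_w$, with $\epsilon_w\in[0,1]$, and that $\mu_w$ and $\nu_w$ have the same $A$-marginal. Let $\widetilde{\mathbb P}^*$ be obtained by permuting the columns alone by an independent uniform element of $\mathcal G_U$. Then every invariant event $\mathcal E$ of dimension at most $d$, where $d\ge1$, satisfies*
$$|\widetilde{\mathbb P}(\mathcal E)-\widetilde{\mathbb P}^*(\mathcal E)|=O\Big(\frac1n\sqrt{d\,s\textstyle\sum_w\epsilon_w}\Big).$$

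*Proof.* Write $\mu_w=(1-\epsilon_w)\nu_w+\epsilon_w\mu_w'$. Form $S\subset W$ by including each $w$ independently with probability $\epsilon_w$. Draw $Z_w$ from $\mu'_w$ if $w\in S$, and from $\nu_w$ otherwise.

Let $\upsilon,\tau\in\mathcal G_U$ be independent and uniform. Choose $\kappa=\kappa(S,\upsilon)\in\mathcal G_U$ that agrees with $\upsilon$ on $S$ and fixes every vertex outside $S\cup\upsilon S$. To do so, map $\upsilon S\setminus S$ onto $S\setminus\upsilon S$ block by block.

Let $\Gamma$ be the matrix of edge covariances on $W$. Consider two experiments. Both use the given law on $U$ and the columns $(Z_{\tau w})_w$. On $W$, the first uses covariances $c^0=\Gamma^\tau$ and the second uses $c^1=\Gamma^{\kappa\tau}$.

The first experiment is $\widetilde{\mathbb P}$ relabeled by $\tau$, so it gives $\mathcal E$ probability $\widetilde{\mathbb P}(\mathcal E)$. Relabeling the second by $(\kappa\tau)^{-1}$ gives covariances $\Gamma$ and columns $(Z_{\kappa^{-1}w})_w$. Given $(S,\upsilon)$, these columns have the same law as $(Z_{\upsilon^{-1}w})_w$. So the second experiment gives $\mathcal E$ probability $\widetilde{\mathbb P}^*(\mathcal E)$.

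In both experiments, the entries of $A$ on pairs meeting $U$ are independent of $(S,\upsilon,\tau)$, because the $A$-marginals agree. Condition on those entries. Apply Lemma 14 to the pairs inside $W$, with $\omega$ consisting of $S,\upsilon,\tau$ and the entries of $B$ on pairs meeting $U$.

Since $|\kappa|\le2|S|$ and $0\le\Gamma_e\le R_e$, we have $\sum_e(\Gamma_{\kappa e}-\Gamma_e)^2\le4|S|s$. For each $e\subset W$, the pair $\tau e$ is uniform on an orbit of size $\Omega(n^2)$ and is independent of $\kappa$. Thus $\zeta^2=O(s\,\mathbb E|S|/n^2)$, as required. ∎

Minimizing the objective of Definition 4 is the same as maximizing $\Phi_\pi(A,B)=\langle f(A),g(B)^\pi\rangle$. For $\tau\in\mathcal G$, equivariance gives
$$\Phi_\pi(A^\tau,B^\tau)=\Phi_{\tau\pi\tau^{-1}}(A,B),\qquad \Phi_\pi(A^{\tau^{-1}},B)=\Phi_{\pi\tau}(A,B).\tag{2}$$

**Lemma 16.** *Let $T$ be a group of permutations of $U$. Let $\mathcal E$ be the event that some $\pi$ with $|\pi|\le k_0$ has $\Phi_\pi>\Phi_{\pi\sigma}$ for all $\sigma\in T$ with $|\sigma|>2k_0$. Then:*

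1. *$k_0$-matchability by $(f,g)$ implies $\mathcal E$, and $\mathcal E$ is invariant;*
2. *$\mathcal E$ has dimension $O\big(Kn|U|\log(2n^{k_0}|T|)\big)$;*
3. *$\mathcal E$ has probability at most $n^{3k_0}/|T|$ under any law preserved by $(A,B)\mapsto(A^\sigma,B)$ for all $\sigma\in T$.*

*Proof.* For part 1, take any optimal $\pi$ and use $|\pi\sigma|\ge|\sigma|-|\pi|>k_0$. Invariance follows from (2), since $T$ commutes with $\mathcal G_U$.

For part 2, fix $B$. Each $\Phi_\pi-\Phi_{\pi\sigma}$ is a linear form in the coordinates of $f(A)$ in rows and columns indexed by $U$. There are at most $N=2Kn|U|$ such coordinates, and at most $M=n^{k_0}|T|$ forms. If $m\ge N$ graphs $B$ are shattered, (F1) gives $2^m\le(emM/N)^N$. Hence $m=O(N\log(2M))$.

For part 3, fix $\pi,A,B$. Consider the $\alpha\in T$ for which $\pi$ witnesses $\mathcal E$ for $(A^{\alpha^{-1}},B)$. If two of them had $|\alpha'\alpha^{-1}|>2k_0$, then (2) would give both $\Phi_{\pi\alpha}>\Phi_{\pi\alpha'}$ and the reverse inequality. So there are at most $n^{2k_0}$ of them. Average over $\alpha$ and sum over $\pi$. ∎

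### A.2 Proof of Theorem 7

Fix an integer $k$, on which constants may depend, and a normalization. We show that the probability of matchability is at most $2^{-k}+o(1)$, uniformly in the normalization. Note that $D\le2\sqrt{n\log n}$, and that $s=o(\sqrt n)$ because $s^2\le Ds$.

**Step 1: planting $k$ ambiguous pairs.** As in the homogeneous converses [3, 4], we take a second moment over transpositions. Here we apply it to a change of measure that does not involve $(f,g)$.

Choose disjoint sets $O_1,\dots,O_k\subset V_1$ of size $N=\lfloor n/\log n\rfloor$, with union $O$. For $u\in O$, put
$$\lambda_{uw}=\frac{r_{ut}}{2|V_t\setminus O|}\quad(w\in V_t\setminus O),\qquad\lambda_{uw}=0\quad(w\in O).$$
Then $\lambda_{uw}=O(D/n)$. For large $n$ we also have $\sum_w\lambda_{uw}^2\le\beta\log n$, where $\beta=1-\epsilon/8$.

For distinct $u,v\in O_j$, define $\mathcal L_{uv}=\prod_{w\notin O}(1+y^{uv}_w)$, where
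$$y_w^{uv}=-\frac{(a_{uw}-a_{vw})(\lambda_{uw}b_{uw}-\lambda_{vw}b_{vw})}{(1+R_{uw}a_{uw}b_{uw})(1+R_{vw}a_{vw}b_{vw})}.$$
The denominator is at least $\gamma^2$, so $y_w^{uv}=O(D/n)$. These variables are independent over $w$ and have mean zero. Hence $\mathcal L_{uv}$ is a probability density with respect to $\mathbb P$.

Each factor $1+R_ea_eb_e$, and its reciprocal, is $1+O(R_e)$. Since $D^3/n^2=o(1)$, for distinct $u,v,v'$ we get
$$\sum_w\mathbb E(y_w^{uv})^2=2\sum_w(\lambda_{uw}^2+\lambda_{vw}^2)+o(1),\qquad\sum_w\mathbb Ey_w^{uv}y_w^{uv'}=\sum_w\lambda_{uw}^2+o(1).$$

The second identity gives $\mathbb E\mathcal L_{uv}\mathcal L_{uv'}=O(n^\beta)$. By the first, under the law with density $\mathcal L_{uv}$, the variable $\log\mathcal L_{uv}$ has mean at most $2\beta\log n+o(1)$. Its variance is $O(\log n)$. By Chebyshev's inequality, $\mathcal L_{uv}\mathbf 1\{\mathcal L_{uv}\le n^{1+\beta}\}$ has $\mathbb P$-mean $1-o(1)$.

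Let $X_j$ be the average of $\mathcal L_{uv}$ over pairs in $O_j$, and let $\bar X_j$ be the average of the truncated variables. Disjoint pairs give independent variables, so
$$\mathbb E\bar X_j^2\le1+O(n^\beta/N)+O(n^{1+\beta}/N^2)=1+o(1).$$
Thus $\bar X_j\to1$ in $L^2$. Since $X_j\ge\bar X_j$ and $\mathbb EX_j=1$, we have $X_j\to1$ in $L^1$. By independence, $\prod_jX_j\to1$ in $L^1$.

Now choose a uniform pair $\{u_j,v_j\}$ from each $O_j$, independently, and let $U$ be their union. Let $\widetilde{\mathbb P}_U$ have density $\prod_j\mathcal L_{u_jv_j}$. We have shown that $\mathbb E_U\widetilde{\mathbb P}_U$ is within $o(1)$ of $\mathbb P$ in total variation. Let $\mathcal E_U$ be the event of Lemma 16 with $k_0=0$ and $T$ generated by the transpositions $(u_j\,v_j)$. Then
$$\mathbb P(\text{matchable})\le\mathbb E_U\widetilde{\mathbb P}_U(\mathcal E_U)+o(1).\tag{3}$$

**Step 2: shuffling the columns.** Write $a_u,b_u$ for the standardized coordinates of a column. Under $\widetilde{\mathbb P}_U$, the law $\mu_w$ of $Z_w$ has density
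$$\prod_{j=1}^k\Big[(1+R_{u_jw}a_{u_j}b_{u_j})(1+R_{v_jw}a_{v_j}b_{v_j})-(a_{u_j}-a_{v_j})(\lambda_{u_jw}b_{u_j}-\lambda_{v_jw}b_{v_j})\Big]\tag{4}$$
with respect to $\nu_w$. Integrating out the $b$'s gives 1, so the $A$-marginal is unchanged.

Put $x_w=D/n+\sum_{u\in U}R_{uw}$. Then (4) is $1+O(x_w)$, and $\sum x_w=O(D)$ and $\sum x_w^2=O(s)$. Lemma 15, with $\epsilon_w=O(x_w)$ and $d=O(Kn)$, gives
$$\widetilde{\mathbb P}_U(\mathcal E_U)\le\widetilde{\mathbb P}_U^*(\mathcal E_U)+O(\sqrt{KDs/n}).\tag{5}$$

**Step 3: the shuffled law is nearly symmetric.** For $w\in W\cap V_t$, let $Z'_w$ be independent columns with density
$$1+\frac1{2|V_t|}\sum_j(a_{u_j}+a_{v_j})(r_{u_jt}b_{u_j}+r_{v_jt}b_{v_j})$$
with respect to $\nu_w$. This density is positive for large $n$, and is unchanged when $a_{u_j}$ and $a_{v_j}$ are exchanged. We claim that the shuffled columns are within $o(1)$ of $(Z'_w)$ in total variation. General bounds of this kind appear in [16]; we give a direct argument.

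Both sequences are exchangeable within blocks. It is therefore enough to compare the counts of each column value in each block. Expand (4) to first order, with error $O(x_w^2)$, and sum over $w\in W\cap V_t$. We have $\sum_w R_{uw}=r_{ut}+O(1)$ and $\sum_w\lambda_{uw}=r_{ut}/2$. Moreover,
$$r_{ut}a_ub_u+r_{vt}a_vb_v-\tfrac12(a_u-a_v)(r_{ut}b_u-r_{vt}b_v)=\tfrac12(a_u+a_v)(r_{ut}b_u+r_{vt}b_v).$$
So the expected counts differ by $O(1+s)$.

The laws of $Z_w$ and $Z_w'$ both dominate a fixed positive multiple of the uniform law. Couple them, independently over $w$, so that $\mathbb P(Z_w\ne Z'_w)=O(x_w)$ and so that with a fixed positive probability both equal one uniform draw. In the latter case call $w$ *free*. The difference $\Xi$ of the count vectors satisfies
$$\mathbb E\|\Xi\|_1=O(1+s+\sqrt D)=o(\sqrt n).$$

Condition on the set of free vertices and on all other columns. This determines $\Xi$. In each block, the two count vectors are then translates of one uniform multinomial, which has $\Omega(n)$ trials with high probability. Moving one unit between two cells changes the law of this multinomial by $O(n^{-1/2})$ in total variation, because conditioning on the other cells leaves a symmetric binomial shifted by one. At most $\|\Xi\|_1$ moves are needed, which proves the claim.

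Finally, making $A[U]$ and $B[U]$ independent costs at most $\sum_{e\subset U}R_e$ in total variation. The mean of this over $U$ is $O(D/N)=o(1)$. After both replacements, part 3 of Lemma 16 applies. Hence $\mathbb E_U\widetilde{\mathbb P}_U^*(\mathcal E_U)\le2^{-k}+o(1)$. Combine this with (3) and (5), and let $k\to\infty$ after $n\to\infty$. ∎

### A.3 Proof of Theorem 10

Put $k=\lceil\Lambda^{1/4}\rceil$, so that $n^{k_0}\le e^k$. For a $k$-set $U\subset V_1$ to be chosen, let $\mathcal E$ be the event of Lemma 16 with $T$ the group of all permutations of $U$. Its dimension is $O(Knk^2\log k)$.

The density of $Z_w$ is $\prod_{u\in U}(1+R_{uw}a_ub_u)\ge1-O(\sum_{u\in U}R_{uw})$, with a constant independent of $k$. Applying Lemma 15 to $\mathbb P$ itself gives
$$\mathbb P(\mathcal E)\le\mathbb P^*(\mathcal E)+O\big(\sqrt{k^3\log k/\Lambda}\big)=\mathbb P^*(\mathcal E)+O(\Lambda^{-1/10}).$$

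Let $\mathbb P^0$ be the model with $R$ set to zero on all pairs meeting $U$. By Lemma 16, $\mathbb P^0(\mathcal E)\le e^{3k}/k!\le e^{4k}k^{-k}$. Put $\mathcal L=d\mathbb P^*/d\mathbb P^0$ and $m(w,w')=\prod_{u\in U}(1+R_{uw}R_{uw'})-1$. With $\upsilon$ uniform in $\mathcal G_U$,
$$\mathbb E^0\mathcal L^2=\prod_{e\subset U}(1+R_e^2)\cdot\mathbb E_\upsilon\prod_{w\in W}\big(1+m(w,\upsilon w)\big).$$

The probability that $\upsilon$ takes prescribed values at $j$ vertices of $W$ is at most $(2e/\gamma n)^j$, because $M(M-1)\cdots(M-i+1)\ge(M/e)^i$ for $i\le M$. Expanding the product gives
$$\log\mathbb E^0\mathcal L^2\le\sum_{e\subset U}R_e^2+\frac{2e}{\gamma n}\sum_{w,w'\in V}m(w,w').\tag{6}$$

Now take $U$ uniformly at random. It contains any $j$ given vertices with probability at most $(k/\gamma n)^j$. So the first sum in (6) has mean at most $k^2s/(\gamma^2n)$, which is at most 1 for large $\Lambda$. Likewise $\mathbb E_Um(w,w')\le e^x-1\le2x$, where
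$$x=\frac{k}{\gamma n}\sum_{u\in V}R_{uw}R_{uw'}\le\frac{ks}{\gamma n}\le1.$$

Since $\sum_{u,w,w'}R_{uw}R_{uw'}\le nD^2$, some $U$ satisfies
$$\log\mathbb E^0\mathcal L^2\le1+\frac{4ekD^2}{\gamma^2n}\le1+\frac14k\log k.$$
For this $U$, the Cauchy–Schwarz inequality gives $\mathbb P^*(\mathcal E)^2\le e^{1+4k}k^{-3k/4}$. This is smaller than any fixed power of $1/\Lambda$ for large $\Lambda$. ∎

### A.4 Proof of Theorem 11

We treat small and large permutations separately, as in [3, 4]. Constants may depend on $p$ and $q$. The objective is equivalent to maximizing $\sum_ea_eb_{\pi e}$.

Let $\pi$ move a set $S$ of $j\ge2$ vertices. Let $E_\pi$ be the set of pairs that it moves, and put $\mu=\sum_{e\in E_\pi}R_e$. Then
$$|E_\pi|\le jn\Big(1-\frac j{2n}\Big),\qquad\mu\ge jD-\tfrac12\mathbf 1_S^TR\mathbf 1_S-\tfrac j2.$$
Hence $\mu\ge j(D-1)/2$ always, and $\mu\ge jD(1-j/2n-o(1))$ in case 2.

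For $t\in\{0,1\}$, put $z_e=a_{\pi^{-1}e}-ta_e$ and $Y_t=\sum_{e\in E_\pi}z_eb_e$. The identity beats $\pi$ exactly when $Y_1<0$. Given $A$, the $b_e$ are independent and bounded, with means $R_ea_e$ and variances $1+O(R_e)$. So for $0<\lambda\le1$,
$$\log\mathbb E[e^{\lambda Y_t}\mid A]\le\sum_{e\in E_\pi}\Big(\lambda R_ea_ez_e+\frac{\lambda^2}2z_e^2\Big)+O(\lambda^2\mu+\lambda^3|E_\pi|).$$

Changing $A_e$, for $e\in E_\pi$, changes the sum by $O(\lambda R_e+\lambda R_{\pi e}+\lambda^2)$. By (F3),
$$\log\mathbb Ee^{\lambda Y_t}\le-t\lambda\mu+\frac{1+t}2\lambda^2|E_\pi|+O(\lambda^2\mu+\lambda^3|E_\pi|).\tag{7}$$

Suppose that $\mu\ge(2+\epsilon/4)j\sqrt{n\log n}$. Taking $t=1$ and $\lambda=\sqrt{\log n/n}$ gives $\mathbb P(Y_1\ge0)\le n^{-(1+\epsilon/8)j}$ for large $n$. These bounds sum to $o(1)$ over permutations. This settles case 1, and case 2 for $j\le\epsilon'n$ with a small constant $\epsilon'>0$.

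It remains to treat $j>\epsilon'n$ in case 2. The set $E_\pi$ differs from the set of pairs meeting $S$ in at most $n$ pairs. Hoeffding's inequality and a union bound over $S$ show that, with high probability, all these permutations satisfy
$$\sum_{e\in E_\pi}a_eb_e=\mu+O(n^{3/2})=(1+o(1))\mu.$$
On that event, $Y_1\ge0$ forces $Y_0\ge(1-o(1))\mu$. By (7) with $t=0$ and $\lambda=2\sqrt{\log n/n}$, the latter has probability at most
$$\exp\big\{-(2+2\epsilon-o(1))(1-j/2n)\,j\log n\big\}\le n^{-(1+\epsilon/2)j}.$$
A union bound completes the proof. ∎

### A.5 Proof of Proposition 6

Since $(A_e-B_{\pi e})^2=(1-a_eb_{\pi e})/2$, it suffices to show that $(\mathcal P_0,\mathrm{id})$ uniquely maximizes $\Psi(\mathcal P,\pi)=\sum_{e\in E(\mathcal P)}a_eb_{\pi e}$.

Fix another $(\mathcal P,\pi)$. Call a pair of $E(\mathcal P_0)$ *lost* unless it lies in $E(\mathcal P)$ and is fixed by $\pi$. Let $N$ be the number of lost pairs. Then $\Psi(\mathcal P_0,\mathrm{id})-\Psi(\mathcal P,\pi)$ has $2N$ terms and mean $\varrho N$. By (1), it is nonpositive with probability at most $e^{-\varrho^2N/2048}$.

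Call a vertex *good* if it belongs to a set of more than $L/2$ fixed points of $\pi$ that lies within one cell of each partition. Let $t$ be the number of other vertices. Each of them lies in at least $L/2$ lost pairs, so $N\ge tL/4$.

Two good vertices share a cell of $\mathcal P$ exactly when they share a cell of $\mathcal P_0$. Hence $t\ge1$. Also, $(\mathcal P,\pi)$ is determined by listing the $t$ vertices, their images under $\pi$, and a representative of each one's cell in $\mathcal P$. As the representative, take a good vertex if there is one, and the least vertex otherwise. So there are at most $n^{3t}$ possibilities. For large $C$, the union bound is at most $\sum_{t\ge1}n^{3t}n^{-5t}=o(1)$. ∎

### A.6 Proof of Theorem 12

The first channel finds part of the core, using a variant of the centered padding in [17]. The second uses those vertices as seeds, as in [18].

**The construction.** For now, let $X,Y\subset V$ be independent random sets, each containing every vertex independently with probability $1/4$. Put $H=\mathcal C\cap X\cap Y$ and $r=|H|$. With high probability $|X|,|Y|\le0.3n$ and $r\ge n_c/32$. Fix such sets.

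With $\alpha=\sqrt{\varrho/2}$, define the two channels off the diagonal by
$$f_1(u,v)=(a_{uv}+\alpha)\mathbf 1\{u,v\in X\},\qquad g_1(u,v)=(b_{uv}-\alpha)\mathbf 1\{u,v\in Y\},$$
$$f_2(u,v)=\varepsilon\,a_{uv}\mathbf 1\{u\in X\},\qquad g_2(u,v)=b_{uv}\mathbf 1\{u\in Y\},$$
and set the diagonals to zero. The score of the first channel takes finitely many values. We can therefore choose $\varepsilon=\varepsilon(n,\varrho)>0$ so small that every optimal permutation maximizes the first score and, subject to that, the second.

**The first channel.** Its score is $2\Psi(M_\pi)$, where $M_\pi=\{(u,\pi u):u\in X,\ \pi u\in Y\}$ and
$$\Psi(M)=\sum_{\{(u,v),(u',v')\}\in\binom M2}(a_{uu'}+\alpha)(b_{vv'}-\alpha).$$
A term has mean $\varrho/2$ if $\{u,u'\}=\{v,v'\}\subset\mathcal C$, and mean $-\varrho/2$ otherwise.

Let $M_0=\{(u,u):u\in H\}$, and let $M\subset X\times Y$ be another partial matching. Put $x=|M_0\setminus M|$, $y=|M\setminus M_0|$ and $t=x+y$. After cancellation, $\Psi(M_0)-\Psi(M)$ has $N$ terms, where
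$$N\ge\tfrac12x(r-1)+\tfrac12y(|M|-1)\ge t(r-1)/4.$$
For the last inequality, note that either $x\ge t/2$ or $|M|\ge r$.

Each signed term has mean $\varrho/2$, except for at most $t/2$ terms from transpositions, which have mean $-\varrho/2$. So the total mean is at least $\varrho N/4$ for large $n$. By (1), the difference is nonpositive with probability at most $n^{-4t}$ when $C$ is large. There are at most $n^{2t}$ such $M$, so with high probability $M_0$ uniquely maximizes $\Psi$.

Some permutation realizes $M_0$: fix $H$, map $X\setminus H$ into $V\setminus Y$, and extend. Hence every optimal $\pi$ has $M_\pi=M_0$.

**The second channel.** For such $\pi$, its score is a constant plus $\varepsilon\sum_{w\notin H}\Theta(w,\pi w)$, where $\Theta(w,w')=\sum_{u\in H}a_{uw}b_{uw'}$. By Hoeffding's inequality, with high probability all $w,w'\notin H$ satisfy
$$\big|\Theta(w,w')-\varrho r\,\mathbf 1\{w=w'\in\mathcal C\}\big|\le\varrho r/10.$$

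Suppose that an optimal $\pi$ moves some $w\in\mathcal C$. Then $w\notin H$. Put $z=\pi^{-1}w$, and choose $z'\notin X\cup\pi^{-1}Y\cup\mathcal C\cup\{z\}$, which is possible by the size bounds. Reassign
$$w\mapsto w,\qquad z\mapsto\pi z',\qquad z'\mapsto\pi w.$$
This leaves $M_\pi$ unchanged and raises the sum by at least $\varrho r-6\varrho r/10>0$, a contradiction. So every optimal permutation fixes the core.

**Removing the randomness.** With high probability neither graph has a nontrivial automorphism [19]. For each isomorphism class of such graphs, draw a random vertex subset of one representative, with the law used above. Transport it to the rest of the class by the unique isomorphisms, and assign the empty set to all other graphs. Do this independently for $X$ and for $Y$.

The resulting maps $f,g$ are equivariant under all permutations. Given asymmetric $A$ and $B$, the sets $X(A),Y(B)$ are independent and have the required law. The failure probability averaged over these choices is therefore $o(1)$, so some fixed choice also has failure probability $o(1)$. ∎

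## References

[1] V. Lyzinski and D. L. Sussman. Matchability of heterogeneous networks pairs. arXiv:1705.02294.

[2] D. Cullina and N. Kiyavash. Exact alignment recovery for correlated Erdős–Rényi graphs. arXiv:1711.06783.

[3] Y. Wu, J. Xu and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. arXiv:2102.00082.

[4] L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. *Mathematical and Scientific Machine Learning*, 2021.

[5] M. Z. Rácz and A. Sridhar. Matching correlated inhomogeneous random graphs using the $k$-core estimator. arXiv:2302.05407.

[6] J. Ding, Y. Fei and Y. Wang. Efficiently matching random inhomogeneous graphs via degree profiles. arXiv:2310.10441.

[7] T. Ameen and B. Hajek. Aligning multiple inhomogeneous random graphs: fundamental limits of exact recovery. arXiv:2405.12293.

[8] L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948.

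[9] V. Lyzinski, D. E. Fishkind, M. Fiori, J. T. Vogelstein, C. E. Priebe and G. Sapiro. Graph matching: relax at your own risk. *IEEE Trans. Pattern Anal. Mach. Intell.* 38, 2016.

[10] R. Paturi and J. Simon. Probabilistic communication complexity. *J. Comput. System Sci.* 33, 1986.

[11] S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *J. Mach. Learn. Res.* 3, 2002.

[12] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[13] D. Huang, X. Song and P. Yang. Information-theoretic thresholds for the alignments of partially correlated graphs. arXiv:2406.05428.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[16] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv preprint, 2024.

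[17] D. L. Sussman, V. Lyzinski, Y. Park and C. E. Priebe. Matched filters for noisy induced subgraph detection. arXiv:1803.02423.

[18] V. Lyzinski, D. E. Fishkind and C. E. Priebe. Seeded graph matching for correlated Erdős–Rényi graphs. *J. Mach. Learn. Res.* 15, 2014.

[19] P. Erdős and A. Rényi. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.* 14, 1963.
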